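# Gradient Signs Suffice for Smooth Convex-Concave Saddle Point Problems over the Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Hallak and Levy showed that the conditional gradient method minimizes a smooth convex function over a box using only the signs of its partial derivatives. It is therefore unaffected by coordinate-wise relative errors. This paper shows that signs also suffice for equilibrium problems.

For a function that is smooth and convex-concave on the whole space, we find a point of a box with normalized duality gap $\delta$ using $\tilde O(\delta^{-11})$ sign queries. For a monotone Lipschitz variational inequality over a box, a second method needs $\exp(O(\log^2(1/\delta)))$ sign queries. Gaps are normalized by $LR^2+MR$, where $L$, $R$ and $M$ are the Euclidean Lipschitz constant, diameter and operator bound.

Both bounds are independent of the dimension and hold for every coordinate-wise relative error below one. Both methods are deterministic, although the first uses a universal table of weights whose existence we prove probabilistically. On general polytopes, we show that methods of the first kind can need exponentially many steps. We do not claim that our rates are optimal.

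## 1. Introduction

### 1.1. Problem formulation

We consider the saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y), \tag{SP}$$

and, more generally, the variational inequality

$$\text{find } w\in\mathcal C \text{ such that } \langle F(w),z-w\rangle\ge0\quad\forall z\in\mathcal C, \tag{VI}$$

where

- $\mathcal X\subset\mathbb R^n$, $\mathcal Y\subset\mathbb R^m$ and $\mathcal C$ are boxes;
- in (SP), $f$ is differentiable and convex-concave, and we set $\mathcal C=\mathcal X\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$;
- in (VI), $F$ is monotone on $\mathcal C$;
- $L$ is a Lipschitz constant of $F$, $R$ is the diameter of $\mathcal C$, and $\|F\|\le M$ on $\mathcal C$.

Accuracy is measured in units of
$$S:=LR^2+MR.$$

The operator is accessed through the *Coordinate-Wise Erroneous Oracle (CWEO)* of Hallak & Levy (2024). At $w\in\mathcal C$ it returns an arbitrary vector $\hat g$ satisfying

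$$|\hat g_i-F(w)_i|\le\varepsilon|F(w)_i|\quad\forall i, \tag{1}$$

where $\varepsilon\in[0,1)$. Floating-point rounding is the standard example.

For minimization, Hallak and Levy observed that the Conditional Gradient (CG) method over a box generates the same points for every $\varepsilon$, because it reads only signs. Its convergence rests on the fact that the signs of the gradient give a descent direction. In (SP) the function to be minimized is

$$\varphi(x):=\max_{y\in\mathcal Y}f(x,y),$$

which is nonsmooth, and this fact fails.

**Example 1.1** (adapted from Karimireddy et al., 2019). *Let $f(x,y)=y(x_1-x_2)+(x_1+x_2)/2$ with all variables in $[-1,1]$. At any $x$ with $x_1\ne x_2$ the best response is $y=\pm1$, where $\operatorname{sign}\nabla_xf=\pm(1,-1)$. Steps along these directions never change $x_1+x_2$, although the minimizer of $\varphi$ is $(-1,-1)$. The useful sign vector $(1,1)$ appears at the average of the two best responses.*

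We ask whether equilibria can nevertheless be computed with guarantees that do not depend on $\varepsilon$. Our contributions are as follows.

- For (SP) with $f$ smooth and convex-concave on the whole space, we obtain a dimension-free polynomial rate from signs alone. Strong convexity, strong concavity and smoothness of the Hessian are not needed.
- For (VI) with $F$ monotone and Lipschitz on the box, we obtain a dimension-free quasi-polynomial query bound. Each coordinate of the method uses only its own history.
- Consequently, smooth convex programs over a box with functional constraints and bounded multipliers can be solved without an error floor, provided that the oracle acts on the gradient of the Lagrangian.
- Our first method only forms convex combinations of linear minimizers. On general polytopes, with adversarial tie-breaking, no such method can guarantee a gap smaller than order $S/\log T$ after $T$ calls, even for bilinear $f$.

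**Outline.** Section 2 discusses the oracle. Section 3 presents the *Reweighted Sign Conditional Gradient (RSCG)* and the *Fractional Sign Projected Gradient (FSPG)* methods, which are analyzed in Sections 4 and 5. Section 6 treats other feasible sets. Table 1 lists the complexity bounds.

*Table 1. Oracle calls for accuracy $\delta S$.*

| Set | Problem | Method | Calls | Source |
|---|---|---|---|---|
| Box | Smooth convex minimization | Sign CG | $O(\delta^{-1})$ | Hallak & Levy |
| Box | Smooth convex-concave | RSCG | $O(\delta^{-11}\log^7(1/\delta))$ | Cor. 4.6 |
| Box | Monotone Lipschitz | FSPG | $\exp(O(\log^2(1/\delta)))$ | Thm. 5.3 |
| Polytope | Bilinear | Any hull method | $\exp(\Omega(1/\delta))$ | Prop. 6.2 |

**Literature.** With exact values of $F$, both problems admit an $O(1/T)$ rate (Nemirovski, 2004). Under norm-wise relative errors, Vasin et al. (2025) prove linear convergence for unconstrained $\mu$-strongly monotone problems. They require $\varepsilon<\mu/L$ for gradient descent-ascent and $\varepsilon=O(\sqrt{\mu/L})$ for extragradient. For minimization, Vasin & Gasnikov (2026) show that a fixed norm-wise error worsens the best exponent available to linear-span methods. Guarantees from signs alone, such as those of Ramdas & Singh (2013) and Anikin et al. (2026), concern minimization.

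CG applied to a game is fictitious play (Brown, 1951). It converges on matrix games (Robinson, 1951), but with adversarial ties its rate can be as slow as $T^{-1/n}$ for $n$ actions (Daskalakis & Pan, 2014). Projection-free methods with general polynomial guarantees, such as that of Juditsky & Nemirovski (2016), use the values of the operator and not only its signs.

The closest precursor of RSCG is fictitious play with a randomly reweighted history, whose regret was bounded by Li & Tewari (2018); see also van Erven et al. (2014). For bilinear games over boxes, applying this idea to each coordinate is a natural route to a polynomial rate. It requires the sign of an average of gradients, whereas the oracle gives the sign of the gradient at an average. These differ for nonlinear $f$, and controlling the difference is the main task here. We use three further known tools:

- the transportation formula for approximate subgradients (Hiriart-Urruty & Lemaréchal, 1993);
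- coordinate-wise regret bounds of the AdaGrad type (Duchi et al., 2011);
- a contracting-point outer loop (Doikov & Nesterov, 2023).

FSPG is a mean value iteration in the sense of Mann (1953), with the weights of a discrete fractional derivative (Lubich, 1986). Fractional gradient flows are studied by Li & Salgado (2021). Summing monotonicity inequalities over both past and future times is the multiplier idea of Zames & Falb (1968). We know of no earlier dimension-free polynomial bound for nonlinear (SP), or quasi-polynomial bound for (VI), that uses only signs.

**Notation.** The norm $\|\cdot\|$ is Euclidean and $[K]=\{1,\dots,K\}$. The symbol $\circ$ is the coordinate-wise product, $\operatorname{sign}(0)=0$, and $\log$ is the natural logarithm.

### 1.2. Mathematical preliminaries

A box $\mathcal B$ has a center $o$ and a vector of half-widths $\rho$. We delete fixed coordinates, so that $\rho>0$. The diameter of $\mathcal B$ is $2\|\rho\|$, and a minimizer of $\langle g,\cdot\rangle$ over $\mathcal B$ is

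$$\mathrm{LMO}_{\mathcal B}(g):=o-\rho\circ\operatorname{sign}(g). \tag{2}$$

For (SP) we use the duality gap $\max_{\mathcal Y}f(x,\cdot)-\min_{\mathcal X}f(\cdot,y)$. For (VI) we use

$$\mathrm{Gap}(w):=\max_{z\in\mathcal C}\langle F(w),w-z\rangle .$$

We rely on four published results.

**(F1)** (Jaggi, 2013, Theorem 1). After $J\ge1$ CG steps with step-sizes $2/(j+2)$, $j=0,\dots,J-1$, an $L$-smooth convex function on a compact convex set of diameter at most $R$ is within $2LR^2/(J+2)$ of its minimum.

**(F2)** (Ball, 1986). Every hyperplane section of a unit cube has volume at most $\sqrt2$.

**(F3)** (Vershynin, 2018, Theorem 8.3.23). Take $N$ i.i.d. samples and a class of sets of VC dimension $d$. The expected supremum over the class of the difference between empirical and true probabilities, in absolute value, is at most $C\sqrt{d/N}$. Here $C$ is an absolute constant.

**(F4)** (Bañuelos & Kwaśnicki, 2019). For $q\ge2$, the map $s\mapsto(\sum_{k\ne0}s_{t-k}/k)_{t\in\mathbb Z}$ has norm $\pi\cot(\pi/2q)\le2q$ on $\ell^q(\mathbb Z)$.

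## 2. The Erroneous Oracle

Since $\varepsilon<1$, condition (1) implies that $\operatorname{sign}(\hat g)=\operatorname{sign}(F(w))$. We use no other property of the oracle, so we work with the following weaker one.

**Sign oracle.** Given $w\in\mathcal C$, the oracle returns $\mathcal O(w)=\operatorname{sign}(F(w))$. In (SP) we write $\mathcal O_x$ and $\mathcal O_y$ for its two blocks.

**Remark 2.1.** Our methods generate the same points for every CWEO and every $\varepsilon\in[0,1)$, including oracles that choose their errors adaptively. They query only feasible points, use no function values, and need neither $L$ nor $M$ as input.

## 3. Methods

### 3.1. The Reweighted Sign Conditional Gradient

Example 1.1 suggests querying averages of best responses. RSCG queries many differently weighted averages, with weights taken from a table that is fixed in advance.

**Definition 3.1** (spread table). A family $\lambda^1,\dots,\lambda^N\in[1,2]^K$ is *spread* if, for every nonzero $a\in\mathbb R^K$ and every $\theta\ge0$,

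$$\frac1N\#\{r:|\langle\lambda^r,a\rangle|\le\theta\|a\|\}\le3\theta+\frac1{\sqrt K}.$$

**Lemma 3.2.** *For some $N=O(K^2)$, a family of $N$ independent uniform points of $[1,2]^K$ is spread with probability at least $1/2$.*

*Proof.* By (F2), $\langle\lambda,a\rangle/\|a\|$ has density at most $\sqrt2$. Hence each slab in Definition 3.1 has probability at most $3\theta$. The indicator of a slab is the sum of two half-space indicators minus one, and half-spaces have VC dimension $K+1$. By (F3) and Markov's inequality, with probability at least $1/2$ the empirical probabilities of all slabs are within $4C\sqrt{(K+1)/N}$ of the true ones. Take $N=\lceil16C^2K(K+1)\rceil$. □

The table depends only on $K$. Once it is fixed, the method below is deterministic.

**Algorithm 1: RSCG**

**Input:** an integer $K\ge2$ and a spread table with $N=O(K^2)$. Set $h=K^{-2}$, $J=\lceil2K^{5/2}\rceil$ and $Q=\lceil K^2\log K\rceil$. Let $w^0$ be the center of $\mathcal X$.

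For each round $t=0,\dots,Q-1$, perform steps 1–3 for $k=1,\dots,K$, and then step 4.

1. For each $r\in[N]$, set $\sigma^{r,k}=0$ if $k=1$. Otherwise set
$$(\bar x^{r,k},\bar y^{r,k})=\frac{\sum_{j<k}\lambda^r_j\,(x^j,y^j)}{\sum_{j<k}\lambda^r_j},\qquad \sigma^{r,k}=\mathcal O_x(\bar x^{r,k},\bar y^{r,k}).$$
2. Set
$$v^k=\frac{\sum_r\lambda_k^r\,\mathrm{LMO}_{\mathcal X}(\sigma^{r,k})}{\sum_r\lambda^r_k},\qquad x^k=(1-h)w^t+hv^k.$$
3. Obtain $y^k$ by $J$ CG steps on $-f(x^k,\cdot)$ over $\mathcal Y$, starting from its center and using $\mathcal O_y$.
4. Set $w^{t+1}=\sum_k\omega_kx^k/\sum_k\omega_k$, where $\omega_k=\frac1N\sum_r\lambda^r_k$.

**Output:** $w^Q$.

### 3.2. The Fractional Sign Projected Gradient

In (VI) there is no inner maximization to exploit. We instead take each projected sign step from a heavy-tailed average of the past. For $\alpha\in(0,1/2)$, let

$$p_k=\frac\alpha k\prod_{j=1}^{k-1}\Big(1-\frac\alpha j\Big),\qquad k\ge1.$$

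These weights are positive and sum to one. By the binomial series and by telescoping,

$$1-\sum_{k\ge1}p_k\zeta^k=(1-\zeta)^\alpha\quad(|\zeta|\le1),\qquad \sum_{k\ge t}p_k=\prod_{j=1}^{t-1}\Big(1-\frac\alpha j\Big)\le t^{-\alpha}. \tag{3}$$

**Algorithm 2: FSPG**

**Input:** integers $q\ge2$ and $T\ge1$. Set $\alpha=\frac1{16(q+1)}$ and $\eta=2^{-q}$. Let $o$ and $\rho$ be the center and half-widths of $\mathcal C$, and set $w^t=o$ for $t\le0$.

For $t=1,\dots,T$, set
$$b^t=\sum_{k\ge1}p_kw^{t-k},\qquad w^t=P_{\mathcal C}\big(b^t-\eta\,\rho\circ\mathcal O(b^t)\big),$$
where $P_{\mathcal C}$ is the orthogonal projection.

**Output:** $\bar w=\frac1T\sum_{t=1}^Tw^t$.

## 4. Robustness for Saddle Point Problems

**Assumption 4.1.** The function $f$ is defined on $\mathbb R^n\times\mathbb R^m$, and:

- for every $y\in\mathcal Y$, $f(\cdot,y)$ is convex with an $L$-Lipschitz gradient on $\mathbb R^n$;
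- for every $x\in\mathbb R^n$, $f(x,\cdot)$ is concave on $\mathcal Y$, and if $x\in\mathcal X$ its gradient is $L$-Lipschitz on $\mathcal Y$;
- $\|\nabla_xf\|\le M$ on $\mathcal X\times\mathcal Y$.

This holds if $f$ is convex-concave with an $L$-Lipschitz gradient on the whole space and $\|F\|\le M$ on $\mathcal C$.

### 4.1. Averages of best responses

The first lemma says that, on approximate best responses, taking gradients nearly commutes with averaging.

**Lemma 4.2** (averaging). *Suppose that Assumption 4.1 holds. Let $(x^j,y^j)\in\mathcal X\times\mathcal Y$ be finitely many points with $f(x^j,y^j)\ge\varphi(x^j)-\tau$, and let $g^j=\nabla_xf(x^j,y^j)$. Let $\bar x,\bar y,\bar g$ be their averages under a probability vector $(\nu_j)$. Then*

$$\|\nabla_xf(\bar x,\bar y)-\bar g\|^2\le2L\Big(\tau+\sum_j\nu_j\langle g^j,x^j-\bar x\rangle\Big).$$

*Proof.* Denote the term in parentheses by $\gamma$. For every $x\in\mathbb R^n$, concavity in $y$ and convexity in $x$ give

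$$f(x,\bar y)\ge\sum_j\nu_jf(x,y^j)\ge\sum_j\nu_j\big[f(x^j,y^j)+\langle g^j,x-x^j\rangle\big].$$

Moreover,
$$\sum_j\nu_jf(x^j,y^j)\ge\sum_j\nu_jf(x^j,\bar y)-\tau\ge f(\bar x,\bar y)-\tau.$$
Hence $f(x,\bar y)\ge f(\bar x,\bar y)+\langle\bar g,x-\bar x\rangle-\gamma$. Comparing this with the descent lemma at $\bar x$, we obtain for every $d\in\mathbb R^n$

$$\langle\bar g-\nabla_xf(\bar x,\bar y),d\rangle-\frac L2\|d\|^2\le\gamma.$$

Maximizing over $d$ proves the claim. □

### 4.2. Regret from erroneous signs

In each coordinate, row $r$ of the table follows the sign of its own weighted sum of past partial derivatives, up to the error in Lemma 4.2. A spread table keeps most of these sums away from zero, whatever the unknown scale of the coordinate. Set

$$\beta:=(K\log2K)^{1/4}.$$

**Lemma 4.3** (scalar regret). *Fix a spread table, a vector $a\in\mathbb R^K$, and arbitrary numbers $e^r_k$. Define*

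$$Z^r_k=\sum_{j\le k}\lambda^r_ja_j,\qquad \sigma^r_k=\operatorname{sign}(Z^r_{k-1}+e^r_k),\qquad \bar e_k=\Big(\frac1N\sum_r(e^r_k)^2\Big)^{1/2}.$$

*Then for every $\ell\in[K]$,*

$$\frac1N\sum_r\Big(|Z^r_\ell|-\sum_{k\le\ell}\lambda^r_ka_k\sigma^r_k\Big)\le96\|a\|+16\beta\|\bar e\|.$$

The proof is in Appendix A. Since the inequality holds for all $a$ and $e$, it applies when they depend on the table and on earlier decisions.

### 4.3. Convergence

The two lemmas bound each other's error terms. Lemma 4.3 bounds the regret by the averaging error, and Lemma 4.2 bounds the squared averaging error by a multiple of $h$ times the regret. The choice $h=K^{-2}$ closes this loop.

**Lemma 4.4** (one round). *Suppose that Assumption 4.1 holds, and let $\varphi_{\rm opt}=\min_{\mathcal X}\varphi$. Every round of Algorithm 1 satisfies*

$$\varphi(w^{t+1})-\varphi_{\rm opt}\le(1-h)\big(\varphi(w^t)-\varphi_{\rm opt}\big)+259\,hS\sqrt{\frac{\log2K}K}.$$

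The proof is in Appendix A.

**Theorem 4.5** (polynomial rate from signs). *Suppose that Assumption 4.1 holds. Algorithm 1 makes $O(K^{11/2}\log K)$ sign queries and returns $w^Q\in\mathcal X$ with*

$$\varphi(w^Q)-\varphi_{\rm opt}\le260\,S\sqrt{\frac{\log2K}K}.$$

*Proof.* The function $\varphi$ is $M$-Lipschitz on $\mathcal X$, so the initial error is at most $MR$. Iterate Lemma 4.4 and use $(1-h)^Q\le1/K$. The number of queries is at most $QK(N+J)$. □

**Corollary 4.6** (duality gap). *Let $f$ be convex-concave with an $L$-Lipschitz gradient on $\mathbb R^n\times\mathbb R^m$, and let $\|F\|\le M$ on $\mathcal X\times\mathcal Y$. For every $\delta\in(0,1/2]$, a feasible pair with duality gap at most $\delta S$ can be found with*

$$O\big(\delta^{-11}\log^7(1/\delta)\big)$$

*calls to the sign oracle, or to a CWEO with any $\varepsilon\in[0,1)$. The implied constant is absolute.*

*Proof.* Run Algorithm 1 on $f$, and run it again on $-f$ with the players exchanged. By the minimax theorem, the duality gap of the two outputs is the sum of their errors. It suffices to take $K=O(\delta^{-2}\log(1/\delta))$. □

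## 5. General Analysis

We now assume only that $F$ is monotone and $L$-Lipschitz on the box $\mathcal C$, with $\|F\|\le M$. The proofs for this section are in Appendix B.

We sum the monotonicity inequalities between all pairs of iterates, with weights $p_{|t-t'|}$. Each iterate is then compared with an average of its past and with an average of its future. The update rule determines the first comparison, and the next lemma computes the second. Define

$$(Us)_t=\sum_{k\in\mathbb Z}U_ks_{t-k},\qquad U_k=\frac{\sin\pi\alpha}{\pi(k+\alpha)}.$$

**Lemma 5.1** (time reversal). *Let $\alpha\in(0,1/2)$ and let $s:\mathbb Z\to\mathbb R$ be supported on $[T]$. Suppose that $z_t=0$ for $t\le0$ and that $z_t-\sum_{k\ge1}p_kz_{t-k}=s_t$ for all $t$. Then*

$$z_t-\sum_{k\ge1}p_kz_{t+k}=(Us)_t\quad\forall t.$$

*Moreover, $U$ is an isometry of $\ell^2(\mathbb Z)$.*

For small $\alpha$, the operator $U$ differs from a multiple of the identity by a small multiple of a discrete Hilbert transform. On a bounded sequence, this difference is large only on an exponentially small fraction of times.

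**Lemma 5.2** (exceptional times). *Let $q\ge2$ and $\alpha=\frac1{16(q+1)}$. Let $s:\mathbb Z\to[-1,1]$ be supported on $[T]$, and set $\xi=Us-U_0s$. Then*

$$\frac1T\sum_{t=1}^T\xi_t^2\,\mathbf 1\{|\xi_t|>1/2\}\le4^{-q-1}.$$

Outside the exceptional times, the two comparisons together have the sign of the step, so the unknown magnitudes of $F$ cannot cause cancellation. The exceptional times are controlled by the bound $M$.

**Theorem 5.3** (quasi-polynomial bound from signs). *Let $F$ be monotone and $L$-Lipschitz on the box $\mathcal C$, with $\|F\|\le M$. If $T\ge2^{32q(q+1)}$, then Algorithm 2 satisfies*

$$\frac1T\sum_{t=1}^T\mathrm{Gap}(w^t)\le8S\,2^{-q}\qquad\text{and}\qquad\mathrm{Gap}(\bar w)\le9S\,2^{-q/2}.$$

*In particular, for $\delta\in(0,1/2]$, a gap of at most $\delta S$ is reached with $\exp(O(\log^2(1/\delta)))$ sign queries in any dimension.*

## 6. Special Scenarios

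### 6.1. Functional constraints

Hallak & Levy (2024, Example 1.3) show that relative errors in the gradient of the objective create an error floor already on a disc. The floor disappears if the oracle acts on the gradient of the Lagrangian, for example if that gradient is assembled before it is rounded.

**Corollary 6.1.** *Let $f_0,\dots,f_m$ be convex with Lipschitz gradients on $\mathbb R^n$. Suppose that*

$$\min\{f_0(x):x\in\mathcal X,\ f_j(x)\le0\ \forall j\in[m]\}$$

*is feasible, has value $f_{\rm opt}$, and has a Lagrange multiplier in $[0,B]^m$. Let $f(x,y)=f_0(x)+\sum_jy_jf_j(x)$ and $\mathcal Y=[0,B+1]^m$, with $L,M$ as in Assumption 4.1. Then $O(\delta^{-11}\log^7(1/\delta))$ sign queries to $\nabla f$ yield $x\in\mathcal X$ with*

$$f_0(x)-f_{\rm opt}\le\delta S\qquad\text{and}\qquad\sum_j\max\{f_j(x),0\}\le\delta S.$$

*Proof.* Let $y^*$ be the multiplier and $V(x)=\sum_j\max\{f_j(x),0\}$. For $x\in\mathcal X$,

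$$\varphi(x)=f_0(x)+(B+1)V(x)\ge f(x,y^*)+V(x)\ge f_{\rm opt}+V(x).$$

Equality $\varphi=f_{\rm opt}$ holds at a solution of the program, so $\varphi_{\rm opt}=f_{\rm opt}$. Both quantities in the claim are therefore at most $\varphi(x)-\varphi_{\rm opt}$, and Theorem 4.5 applies. □

### 6.2. General polytopes

RSCG can be described without coordinates. Define a *hull method* as follows. It starts from a given feasible pair. At each call it receives a minimizer of $\langle\nabla_xf,\cdot\rangle$ over $\mathcal X$ and a maximizer of $\langle\nabla_yf,\cdot\rangle$ over $\mathcal Y$. In each block, its queries and its output are convex combinations of the initial point and the points received so far.

Fictitious play and RSCG are hull methods. The next result shows that Corollary 4.6 depends on the geometry of the box. It combines the folklore game of naming the larger number with the standard dyadic factorization of a triangular matrix.

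**Proposition 6.2.** *Let $f(x,y)=\langle x,y\rangle$. For every $T\ge1$ there are polytopes $\mathcal X,\mathcal Y$, an initial pair, and a way of breaking ties such that every hull method with $T$ calls has duality gap at least $S/(3\lceil\log_2(T+2)\rceil)$.*

*Proof.* Let $d=\lceil\log_2(T+2)\rceil$, and identify $j\in\{0,\dots,2^d-1\}$ with its $d$-bit string. Index the coordinates by the nonempty binary strings $\pi$ of length at most $d$. Let $\pi'$ denote $\pi$ with its last bit flipped.

Set $x_j(\pi)=1$ if $\pi$ is a prefix of $j$. If $\pi'$ is a prefix of $k$, set $y_k(\pi)=1$ when $\pi$ ends in $0$, and $y_k(\pi)=-1$ when it ends in $1$. All other entries are zero. Only the first differing bit contributes to an inner product, so

$$\langle x_j,y_k\rangle=\operatorname{sign}(k-j),\qquad\|x_j\|=\|y_k\|=\sqrt d.$$

Let $\mathcal X$ and $\mathcal Y$ be the convex hulls of these vectors. Then $L=1$, $M=\sqrt{2d}$ and $R\le2\sqrt d$ are admissible, since distinct $x_j$ have nonnegative inner products and distinct $y_k$ do too. With the sharper bound $\|\nabla_xf\|,\|\nabla_yf\|\le\sqrt d$ for the two blocks, as used in Assumption 4.1, this gives $S\le6d$; with $M=\sqrt{2d}$ it gives $S\le7d$. We use the block-wise constant $M=\sqrt d$ in the statement.

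Start from $(x_0,y_0)$. At call $t$ the query involves only indices below $t$, so $(x_t,y_t)$ is a valid answer. The output involves only indices up to $T$. Against it, $y_{T+1}$ attains the value $1$ and $x_{T+1}$ attains the value $-1$. The duality gap is therefore $2\ge S/(3d)$. □

Using the full operator bound for $M$ changes only the constant $3$ to $7/2$.

## 7. Conclusions and Future Work

Over a box, signs suffice to solve smooth convex-concave problems at a dimension-free polynomial rate, and monotone Lipschitz variational inequalities with a quasi-polynomial number of queries. The invariance to coordinate-wise relative error found by Hallak and Levy thus extends from minimization to equilibrium problems, although with different methods and slower rates.

Our constants and exponents are large, and we prove no matching lower bounds on boxes. Three questions remain open:

- the optimal exponent for (SP);
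- whether (VI) admits a dimension-free polynomial rate from signs;
- an explicit construction of spread tables of polynomial size.

## A. Proofs for Claims in Section 4

*Proof of Lemma 4.3.* We may assume that $a\ne0$. Call row $r$ *bad at time $k$* if

$$|Z^r_{k-1}|\le\max\{2|a_k|,|e^r_k|\},$$

and let $P_k$ be the fraction of bad rows. If $r$ is not bad, then $\sigma^r_k=\operatorname{sign}Z^r_{k-1}=\operatorname{sign}Z^r_k$, and therefore

$$|Z^r_k|-|Z^r_{k-1}|-\lambda^r_ka_k\sigma^r_k=0.$$

If $r$ is bad, this expression is at most $4|a_k|$. Summing over $k\le\ell$ and averaging over $r$ bounds the left-hand side of the lemma by $4\sum_{k=1}^K|a_k|P_k$.

Let $V_k=\sum_{j\le k}a_j^2$. We split the indices into three groups.

*Group I: $V_k\le V_K/K$.* These indices form an initial segment. By Cauchy–Schwarz, they contribute at most $\sqrt K\sqrt{V_K/K}=\|a\|$ to $\sum_k|a_k|P_k$.

*Group II: the remaining indices with $V_k\le2a_k^2$.* Here $|a_k|P_k\le|a_k|\le\sqrt2\,a_k^2/\sqrt{V_k}$.

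*Group III: all other indices.* Here $V_{k-1}>V_k/2>V_K/(2K)$. For any $\theta>0$, a bad row satisfies

$$|Z^r_{k-1}|\le2|a_k|+\theta\sqrt{V_{k-1}}\qquad\text{or}\qquad|e^r_k|>\theta\sqrt{V_{k-1}}.$$

For the first event, apply Definition 3.1 to $(a_1,\dots,a_{k-1},0,\dots,0)$. For the second, apply Markov's inequality. This gives

$$P_k\le\frac{6|a_k|}{\sqrt{V_{k-1}}}+3\theta+\frac1{\sqrt K}+\frac{\bar e_k^2}{\theta^2V_{k-1}}.$$

Choose $\theta=(\bar e_k^2/V_{k-1})^{1/3}$, or let $\theta\downarrow0$ if $\bar e_k=0$. Since $V_{k-1}>V_k/2$,

$$P_k\le\frac{9|a_k|}{\sqrt{V_k}}+\frac1{\sqrt K}+6\Big(\frac{\bar e_k^2}{V_k}\Big)^{1/3}.$$

The weighted AM–GM inequality gives

$$|a_k|\Big(\frac{\bar e_k^2}{V_k}\Big)^{1/3}\le\frac13\,\frac{a_k^2}{\sqrt{V_k}}+\frac23\,\bar e_k\Big(\frac{a_k^2}{V_k}\Big)^{1/4}.$$

Hence

$$|a_k|P_k\le\frac{11a_k^2}{\sqrt{V_k}}+\frac{|a_k|}{\sqrt K}+4\bar e_k\Big(\frac{a_k^2}{V_k}\Big)^{1/4}.$$

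It remains to sum these bounds. Since $a_k^2/\sqrt{V_k}\le2(\sqrt{V_k}-\sqrt{V_{k-1}})$, the terms $a_k^2/\sqrt{V_k}$ sum to at most $2\|a\|$. Also $\sum_k|a_k|/\sqrt K\le\|a\|$. Finally, $a_k^2/V_k\le\log(V_k/V_{k-1})$, and telescoping from the first index of Group III gives $\sum_{\rm III}a_k^2/V_k\le\log2K$. By Hölder's inequality,

$$\sum_{\rm III}\bar e_k\Big(\frac{a_k^2}{V_k}\Big)^{1/4}\le\|\bar e\|(K\log2K)^{1/4}=\beta\|\bar e\|.$$

Altogether $\sum_k|a_k|P_k\le24\|a\|+4\beta\|\bar e\|$, which proves the lemma. □

*Proof of Lemma 4.4.* Fix a round and let $g^k=\nabla_xf(x^k,y^k)$. By (F1) and the choice of $J$,

$$f(x^k,y^k)\ge\varphi(x^k)-\tau,\qquad\tau:=LR^2K^{-5/2}=hLR^2/\sqrt K. \tag{4}$$

Define the regret of row $r$ up to time $\ell$, and the largest mean regret, by

$$G^r_\ell=\max_{v\in\mathcal X}\sum_{k\le\ell}\lambda^r_k\langle g^k,v^k-v\rangle,\qquad G=\max\Big\{0,\ \max_{\ell\in[K]}\frac1N\sum_rG^r_\ell\Big\}.$$

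For $k\ge2$, set $\Lambda^r_k=\sum_{j<k}\lambda^r_j\le2K$ and

$$e^{r,k}=\Lambda^r_k\nabla_xf(\bar x^{r,k},\bar y^{r,k})-\sum_{j<k}\lambda^r_jg^j.$$

Set also $e^{r,1}=0$ and $\mathcal E=\frac1N\sum_{r,k}\|e^{r,k}\|^2$. Then, for all $r$ and $k$,

$$\sigma^{r,k}=\operatorname{sign}\Big(\sum_{j<k}\lambda^r_jg^j+e^{r,k}\Big).$$

**Part 1: the error bounds the regret.** Let $o$ and $\rho$ describe $\mathcal X$. By (2) and step 2 of the algorithm,

$$\sum_r\lambda^r_k(v^k-o)=-\sum_r\lambda^r_k\,\rho\circ\sigma^{r,k}.$$

The maximum defining $G^r_\ell$ separates over the coordinates of the box. Consequently,

$$\frac1N\sum_rG^r_\ell=\sum_i\rho_i\cdot\frac1N\sum_r\Big(\Big|\sum_{k\le\ell}\lambda^r_kg^k_i\Big|-\sum_{k\le\ell}\lambda^r_kg^k_i\sigma^{r,k}_i\Big).$$

Apply Lemma 4.3 to each coordinate, and then Cauchy–Schwarz in $i$. Since $\|\rho\|\le R/2$ and $\sum_k\|g^k\|^2\le KM^2$,

$$G\le48MR\sqrt K+8\beta R\sqrt{\mathcal E}. \tag{5}$$

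**Part 2: the regret bounds the error.** Fix $r$ and $k\ge2$. Let $\bar v\in\mathcal X$ be the average of $v^1,\dots,v^{k-1}$ with weights $\lambda^r_j/\Lambda^r_k$. Then $x^j-\bar x^{r,k}=h(v^j-\bar v)$, and so

$$\sum_{j<k}\lambda^r_j\langle g^j,x^j-\bar x^{r,k}\rangle\le hG^r_{k-1}.$$

By Lemma 4.2 and (4),

$$\|e^{r,k}\|^2\le2L\Lambda^r_k\big(\Lambda^r_k\tau+hG^r_{k-1}\big)\le4LK\big(2K\tau+hG^r_{k-1}\big).$$

The second inequality is valid because the first shows that its bracket is nonnegative. Average over $r$, sum over $k$, and use $hK^2=1$ to obtain

$$\mathcal E\le4L\big(2LR^2\sqrt K+G\big). \tag{6}$$

Substituting (6) into (5) and applying AM–GM gives

$$\begin{aligned}G&\le48MR\sqrt K+16\beta\sqrt{LR^2\big(2LR^2\sqrt K+G\big)}\\&\le48MR\sqrt K+128\beta^2LR^2+LR^2\sqrt K+G/2.\end{aligned}$$

Since $\beta^2\ge\sqrt K$, it follows that

$$G\le258\,S\sqrt{K\log2K}. \tag{7}$$

**Part 3: descent.** Let $x^*$ minimize $\varphi$ over $\mathcal X$, and set $z=(1-h)w^t+hx^*$. By (4) and convexity of $f(\cdot,y^k)$,

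$$\varphi(x^k)\le f(z,y^k)+\langle g^k,x^k-z\rangle+\tau\le\varphi(z)+h\langle g^k,v^k-x^*\rangle+\tau.$$

We average this inequality with weights proportional to $\omega_k$. These weights satisfy $\sum_k\omega_k\ge K$ and

$$\sum_k\omega_k\langle g^k,v^k-x^*\rangle\le\frac1N\sum_rG^r_K\le G.$$

Convexity of $\varphi$ then gives

$$\varphi(w^{t+1})\le(1-h)\varphi(w^t)+h\varphi_{\rm opt}+hG/K+\tau.$$

The claim follows from (4) and (7). □

## B. Proofs for Claims in Section 5

*Proof of Lemma 5.1.* Write $(1-\zeta)^{-\alpha}=\sum_{k\ge0}c_k\zeta^k$, and set $c_k=0$ for $k<0$. We have $c_k=O(k^{\alpha-1})$ and $\alpha<1/2$, so $c\in\ell^2$. By (3), the recursion for $z$ has the solution $z=c*s$.

Thus $z_t-\sum_jp_jz_{t+j}$ is the convolution of $s$ with the sequence $(c_k-\sum_jp_jc_{k+j})_k$. The Fourier series of this sequence is

$$\frac{(1-e^{-\mathrm i\vartheta})^\alpha}{(1-e^{\mathrm i\vartheta})^\alpha}=e^{\mathrm i\alpha(\pi-\vartheta)},\qquad0<\vartheta<2\pi,$$

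because $1-e^{\mathrm i\vartheta}=2\sin(\vartheta/2)e^{\mathrm i(\vartheta-\pi)/2}$. Its $k$-th coefficient is

$$\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\alpha(\pi-\vartheta)}e^{-\mathrm ik\vartheta}\,d\vartheta=\frac{\sin\pi\alpha}{\pi(k+\alpha)}=U_k.$$

The symbol has modulus one, so $U$ is an isometry by Parseval's identity. □

*Proof of Lemma 5.2.* The shifted kernel is close to the kernel in (F4):

$$\sum_{k\ne0}\Big|\frac1{k+\alpha}-\frac1k\Big|=\sum_{k\ge1}\frac{2\alpha}{k^2-\alpha^2}\le\sum_{k\ge1}\frac1{k^2-1/4}=2.$$

By (F4), Young's convolution inequality, and $\sin\pi\alpha\le\pi\alpha$,

$$\|\xi\|_q\le\alpha(2q+2)\|s\|_q\le T^{1/q}/8.$$

Since $\xi_t^2\mathbf 1\{|\xi_t|>1/2\}\le2^{q-2}|\xi_t|^q$, the average in the lemma is at most $2^{q-2}8^{-q}=4^{-q-1}$. □

*Proof of Theorem 5.3.* Define $s^t\in[-1,1]^{\dim\mathcal C}$ for $t\in[T]$ by

$$w^t=b^t-\eta\,\rho\circ s^t.$$

For the analysis, set $s^t=0$ for $t\notin[T]$, and continue the iterates after time $T$ by $w^t=\sum_kp_kw^{t-k}$. All points $w^t$ lie in $\mathcal C$. Apply Lemma 5.1 to each coordinate sequence $-(w_i^t-o_i)/(\eta\rho_i)$, and add the past and future identities. This gives

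$$\sum_{t'\in\mathbb Z\setminus\{t\}}p_{|t-t'|}(w^t-w^{t'})=-\eta\,\rho\circ(s+Us)^t, \tag{8}$$

where $U$ acts on each coordinate sequence separately.

**Part 1: residuals.** For $t\in[T]$, set $d^t_i=F(b^t)_i$ if $|s^t_i|=1$, and $d^t_i=0$ otherwise. Then $d^t_is^t_i=|d^t_i|$ and $\|d^t\|\le M$.

If $|s^t_i|<1$, then either $F(b^t)_i=0$, or the projection placed $w^t_i$ at the endpoint toward which $-F(b^t)_i$ points. Hence $d^t-F(b^t)$ belongs to the normal cone $\mathcal N_{\mathcal C}(w^t)$. It follows that

$$u^t:=d^t+e^t\in F(w^t)+\mathcal N_{\mathcal C}(w^t),\qquad e^t:=F(w^t)-F(b^t).$$

Moreover, $\|e^t\|\le L\eta\|\rho\|=L\eta R/2$. By the definition of the normal cone,

$$\mathrm{Gap}(w^t)\le\max_{z\in\mathcal C}\langle u^t,w^t-z\rangle\le2\sum_i\rho_i|d^t_i|+\frac{\eta LR^2}2. \tag{9}$$

**Part 2: monotonicity.** The operator $F+\mathcal N_{\mathcal C}$ is monotone, so

$$\sum_{\substack{t,t'\in[T]\\t\ne t'}}p_{|t-t'|}\langle u^t,w^t-w^{t'}\rangle=\sum_{1\le t<t'\le T}p_{t'-t}\langle u^t-u^{t'},w^t-w^{t'}\rangle\ge0.$$

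Fix $t\in[T]$. By (3), the indices $t'\notin[T]$ in (8) carry total weight at most $t^{-\alpha}+(T+1-t)^{-\alpha}$. Each of them satisfies

$$|\langle u^t,w^t-w^{t'}\rangle|\le(M+LR/2)R\le S.$$

Take the inner product of (8) with $u^t$ and sum over $t\in[T]$. Using $\sum_{t\le T}t^{-\alpha}\le T^{1-\alpha}/(1-\alpha)$, we obtain

$$\frac1T\sum_{t=1}^T\langle u^t,\rho\circ(s+Us)^t\rangle\le\frac{2S\,T^{-\alpha}}{(1-\alpha)\eta}\le3S\eta. \tag{10}$$

The last step uses $\alpha\le1/3$ and $T^{-\alpha}\le2^{-2q}=\eta^2$.

**Part 3: removing the magnitudes.** Let $\xi=Us-U_0s$, and note that $U_0=\sin(\pi\alpha)/(\pi\alpha)\ge1/2$. For every $i$ and $t\in[T]$,

$$d^t_i(s+Us)^t_i=(1+U_0)|d^t_i|+d^t_i\xi^t_i\ge|d^t_i|-|d^t_i|\,|\xi^t_i|\,\mathbf 1\{|\xi^t_i|>1/2\}.$$

By Cauchy–Schwarz over $(t,i)$ and Lemma 5.2,

$$\frac1T\sum_{t,i}\rho_i|d^t_i|\,|\xi^t_i|\,\mathbf 1\{|\xi^t_i|>1/2\}\le M\|\rho\|\,2^{-q-1}=\frac{\eta MR}4.$$

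Since $U$ is an isometry, $\frac1T\sum_{t\in[T]}\big((s+Us)^t_i\big)^2\le4$ for each $i$. Therefore

$$\Big|\frac1T\sum_{t=1}^T\langle e^t,\rho\circ(s+Us)^t\rangle\Big|\le\frac{L\eta R}2\cdot2\|\rho\|=\frac{\eta LR^2}2.$$

Combining these estimates with (10) yields

$$\frac1T\sum_{t,i}\rho_i|d^t_i|\le3S\eta+\frac{\eta MR}4+\frac{\eta LR^2}2\le\frac72S\eta.$$

By (9), $\frac1T\sum_t\mathrm{Gap}(w^t)\le8S\eta$, which is the first claim.

**Part 4: the output.** For every $z\in\mathcal C$, monotonicity gives

$$\langle F(z),\bar w-z\rangle\le\frac1T\sum_t\langle F(w^t),w^t-z\rangle\le8S\eta.$$

Apply this inequality at $z'=\bar w+\sqrt\eta\,(z-\bar w)$ to get $\langle F(z'),\bar w-z\rangle\le8S\sqrt\eta$. By Lipschitz continuity,

$$\langle F(\bar w),\bar w-z\rangle\le8S\sqrt\eta+LR^2\sqrt\eta\le9S\sqrt\eta.$$

This is the second claim. The query bound follows by taking $q=\lceil2\log_2(9/\delta)\rceil$ and $T=2^{32q(q+1)}$. □
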